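# Doubly exponential training times for kernel reconstruction on active sets

Claude

*Autonomous unpublished manuscript*

This paper studies the greedy algorithm of Schaback and Werner, which fits data within a Chebyshev tolerance and remembers only its active points, when the samples are independent and identically distributed. For the Gaussian kernel in a fixed, though very large, dimension and for each large $n$, we construct data, a starting set and a distribution with two properties. Every subproblem containing the starting set has $O(\log\log n)$ support vectors, and yet an expected fraction $1-o(1)$ of the first $n$ samples violates the tolerance. Without forgetting, the expected number of violations would be $O(\log n\log\log n)$. Conversely, for every continuous strictly positive definite kernel the expected fraction tends to zero if the active sets have at most $\frac13\log\log n$ points. Thus the worst-case training time is doubly exponential in the number of support vectors.

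**Keywords:** positive definite kernels, support vector regression, online learning, active set methods, lower bounds.

**Mathematics subject classifications (2020):** 65D12, 68Q32, 90C20.

## 1. Introduction

Let $K$ be a continuous strictly positive definite kernel on $\mathbb R^d$, let $f$ be a Borel function, and fix $\eta>0$. For a finite set $Z$, let $s_Z$ be the function of least native space norm with

$$|s(x)-f(x)|\le\eta\qquad(x\in Z).\tag{1}$$

The points where equality holds form the *active set* $A(Z)$, and we call them support vectors. The greedy algorithm of [10] starts from $Y=A(Z_0)$ and ignores every sample $x$ with $|s_Y(x)-f(x)|\le\eta$. Any other sample causes a *learning step*, which replaces $Y$ by $A(Y\cup\{x\})$. Keeping only the support vectors is also a familiar strategy in classification [11].

Schaback and Werner prove that the norm increases at each learning step, and they note the difficulty of proving substantial progress without assumptions on the samples. In their experiment with random samples, learning steps become rare while the active set stays small. We ask how much of this behaviour can be guaranteed.

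There is a natural benchmark. Suppose that all subproblems containing $Z_0$ have at most $r$ support vectors. By the leave-one-out argument [12], a learner that keeps all its data fails on the $t$th independent sample with probability at most $r/t$. We show that with forgetting, the number of samples needed to bring the failure rate below $1/2$ is $\exp(\exp(\Theta(r)))$ in the worst case.

The closest earlier results concern the Random-Edge rule for linear programs with $r$ equations and $N$ variables. The worst case is of order $\log^2N$ steps for $r=2$ [6], and Milatz [9] proved a lower bound of order $\log^rN$ for fixed $r$. For growing $r$ there is a mildly exponential lower bound [4]. For minimum norm problems, an exponential example with a deterministic rule is given in [2], and Disser and Mosis [3] transfer lower bounds from the simplex method, including that for the random rule. These bounds for growing $r$ are at most singly exponential in $r$, and they do not concern a prescribed kernel.

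## 2. Random training

Let the samples be independent with distribution $\mu$, and let $M_n$ count the learning steps among the first $n$ samples.

**Theorem 1.** There are absolute constants $d$ and $C$ such that the following holds for $K(x,y)=\exp(-\|x-y\|^2/2)$ on $\mathbb R^d$. Given $\eta>0$, $0<\delta<1$ and $n\ge(C/\delta)^{200}$, there are finite sets $Z_0\subset X\subset\mathbb R^d$, a function $f$ in the native space, and a distribution $\mu$ on $X$ with

$$|A(Z)|\le C(\delta^{-17}+\log\log n)\quad(Z_0\subseteq Z\subseteq X),\qquad \mathbb EM_n\ge(1-\delta)n.$$

**Theorem 2.** Let $K$, $f$, $\eta$, $\mu$ and $Z_0$ be arbitrary. If almost surely all active sets of the algorithm have at most $r\ge1$ points, then

$$\mathbb EM_n\le4^{r+2}\,n^{1-14^{-r}}.$$

The choices $\delta=(\log\log n)^{-1/17}$ and $r\le\frac13\log\log n$ give the statements of the abstract. With $\delta=1/4$ we obtain the following.

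**Corollary 1.** Let $n(r)$ be the least integer such that $\mathbb EM_n\le n/2$ for all $n\ge n(r)$ and all problems as in theorem 2. Then $\log\log n(r)=\Theta(r)$ as $r\to\infty$. The same holds if only the kernel of theorem 1 is admitted.

The examples depend on $n$, their distributions are far from uniform, and we get $d<4\cdot10^7$. The tolerance is exceeded only by very small amounts. So there is no conflict with [10, theorem 9], which bounds the number of steps of a regularized algorithm with a fixed safety margin.

We use the characterization in [10, theorems 1 and 2]. A function $s=\sum_{x\in Z}\alpha_xK(\cdot,x)$ satisfying (1) equals $s_Z$ if and only if $s-f=-\eta$ where $\alpha_x>0$ and $s-f=\eta$ where $\alpha_x<0$. Hence $s_{A(Z)}=s_Z$, and $s_I=s_Z$ whenever $I\subseteq Z$ and $s_I$ satisfies (1) on $Z$. In a learning step the new point becomes active and the norm increases strictly [10, lemma 2].

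It is convenient to let the samples arrive at the times of a Poisson process of rate one. A point $x$ then arrives at *rate* $\mu(\{x\})$. Write $Y_t$ for the active set at time $t$ and put

$$v(Z):=\mu\{x:\ |s_Z(x)-f(x)|>\eta\}.$$

The expected number of learning steps up to time $n$ is $\mathbb E\int_0^nv(Y_t)\,dt$. A Poisson variable of mean $n$ has median $n$ and variance $n$, and therefore

$$\tfrac12\,\mathbb EM_n\le\mathbb E\int_0^nv(Y_t)\,dt\le\mathbb EM_n+\sqrt n.\tag{2}$$

## 3. Switching rules

We first describe the examples combinatorially. Fix $q:=1000$. A *pattern* is a finite set $E=W_0\cup\dots\cup W_B$ in which each *window* $W_c$ has an element $b_c$ lying in no other window. We require $W_0=\{b_0\}$ and call $b_0$ the *start element*. Four patterns are used.

- The *bottom* has only the window $W_0$.
- A *timer* has $B=1$ and $W_1=\{b_1\}$.
- A *guard* has $B=1$ and $|W_1|=q$.
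- A *ladder* of length $B$ has $W_c=\{b_c\}\cup\{b_i':\max(0,c-q)<i\le c\}$ for $1\le c\le B$.

A *tower* has levels $0,\dots,L$, where $L\ge2$. Level $0$ has the bottom pattern, and every other level has one of the other three patterns. Level $j$ consists of $q$ disjoint copies of its pattern, the *cells* $(j,i)$ with $i\in\mathbb Z/q\mathbb Z$. Let $\Xi$ be the union of all cells and of $N$ further elements, called *probes*.

Given $Z\subseteq\Xi$, define *open* cells from the top down. The cell $(L,0)$ is open. An open cell is *overfull* if it contains more than $3q$ elements of $Z$. Suppose that an open cell on level $j$ is not overfull and that $Z$ contains one of its windows. Then the largest index $c$ of such a window is the *position* of the cell, and for $j\ge1$ the cell $(j-1,c\bmod q)$ is open. No other cells are open.

**Theorem 3.** Let $d=3+12q(3q+1)$, let $K$ be the Gaussian on $\mathbb R^d$, and let $\eta>0$. For every tower and every $N$ one can identify $\Xi$ with a subset of $\mathbb R^d$ and choose a nonempty set $Z_0$ disjoint from it, a native space function $f$, and signs $\sigma(Z)=\pm1$, such that the following holds for all $Z\subseteq\Xi$.

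The set $A(Z_0\cup Z)$ has at most $d(\max(L,N)+1)$ points and is of the form $Z_0\cup Y(Z)$ with $Y(Z)\subseteq Z$. No point of $\Xi\setminus Y(Z)$ has absolute error exactly $\eta$, and $\sigma(Y(Z))=\sigma(Z)$. Moreover:

- **(R1)** If no cell above level $j$ is overfull, then $Y(Z)$ misses all cells of level $j$ that are not open.
- **(R2)** If a cell has position $c$, then $Y(Z)$ contains its window $W_c$ and none of its other windows.
- **(R3)** Suppose that a cell has a position for both $Z$ and $Z'$, and that $\sigma(Z)\ne\sigma(Z')$. If $Y(Z)$ and $Y(Z')$ meet the cell in the same set, then this set is a window.
- **(R4)** If no cell is overfull, then $\sigma(Z)=1$ exactly when a cell of level $0$ has a position.
- **(R5)** A probe in $Z$ belongs to $Y(Z)$ exactly when $\sigma(Z)=1$.
- **(R6)** Consider successive updates $Y\mapsto Y(Y\cup\{x\})$ during which the sign is constant and a guard cell has position $0$ for all the sets $Y$ and $Y\cup\{x\}$. They cannot be divided into $2^q$ consecutive rounds that each present all elements of $W_1$ in that cell.

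The rules work together as follows. A change of position erases all lower levels, and rebuilding them produces sign changes. By (R3), sign changes expel points that are waiting to complete a window. A long ladder is thus forced to climb in small steps, and it restarts the lower levels very often while using bounded memory. If the sign changes stop too early, a guard supplies one more restart.

Nested restarts go back to [7]. The use of slow levels to repair failures of fast ones is in the spirit of [5].

## 4. Gaussian realization

**Proof of theorem 3.** We construct a quadratic program with the required supports and then reproduce it with Gaussians. As in [3], linear equations are imposed by a large quadratic penalty.

*Step 1: null vectors.* For a pattern $E$, let $w_c\in\mathbb R^E$ be the uniform probability vector on $W_c$, and let $\mathcal W$ be the span of the $w_c$. Choose a generic linear map $U:\mathbb R^E\to\mathbb R^{3q}$ vanishing on $\mathcal W$, and denote its columns by $u_x$. Every null vector of $U$ with at most $3q$ nonzero entries then lies in $\mathcal W$. If it is nonnegative, its entries at the $b_c$ show that it is a nonnegative combination of those $w_c$ whose windows lie in its support.

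For $I\subseteq E$, let $P_I$ be the orthogonal projection onto the span of $u(I):=\{u_x:x\in I\}$. Choose $h\in\mathbb R^{3q}$ generically, so that $P_Ih=P_{I'}h$ implies $P_I=P_{I'}$ in every pattern of the tower.

Constants in $O(\cdot)$ may depend on the objects chosen so far, but on nothing chosen later. We take $\epsilon>0$ sufficiently small, and then $\Lambda$ sufficiently large in terms of $\epsilon$.

*Step 2: the Gram matrix.* Put $J=\max(L,N)$. Let $z_0=0\in\mathbb R^2$, and let the *sites* $z_1,\dots,z_J$ be equally spaced on a half circle around the site $z_0$. Write $\kappa_{jl}=\exp(-\|z_j-z_l\|^2/2)$, and choose the radius so that $\kappa_{j,j+1}=\epsilon$ for $j\ge1$. Then $\kappa:=\kappa_{0j}$ is the same for all $j\ge1$. Comparing chords with arcs gives

$$\kappa_{jl}\le\min\bigl(\epsilon,\ \epsilon^{(j-l)^2/3}\bigr)\qquad(j\ne l,\ \ j,l\ge1).\tag{3}$$

Define scales by $\ell_L=1$, $\ell_{j-1}=\kappa_{j-1,j}\,\epsilon^2\ell_j$ and $\ell_*=\kappa\epsilon^2\ell_0$.

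Give level $j\ge1$ the colour $j\bmod11$, and give level $0$ a twelfth colour. Split $\mathbb R^{d-2}$ orthogonally into a line with unit vector $e_*$ and, for each colour $\chi$ and each $i\in\mathbb Z/q\mathbb Z$, a line with unit vector $e_{\chi,i}$ and a copy of $\mathbb R^{3q}$ with isometric embedding $\iota_{\chi,i}$. For a cell $\nu=(j,i)$ of colour $\chi$ we write $e_\nu$ and $\iota_\nu$.

An element $x$ of this cell is assigned to the site $j(x)=j$ and gets the vector

$$a_x=\ell_je_\nu+\ell_j^2\sqrt\Lambda\,\iota_\nu u_x+a_x',$$

where

$$a_x'=\begin{cases}-2\epsilon^2\ell_j|W_c|\,e_{(j-1,\,c\bmod q)}&\text{if }j\ge1,\ x=b_c,\\[2pt] -\epsilon^2\ell_0e_*+\epsilon\kappa^{-1}\Lambda^{-1/2}\sum_{\chi,i}\iota_{\chi,i}h&\text{if }j=0,\\[2pt] 0&\text{otherwise.}\end{cases}$$

The probes are assigned to the sites $1,\dots,N$, one to each, and all get the vector $\ell_*e_*$. The matrix

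$$G_{xy}=\kappa_{j(x)j(y)}\langle a_x,a_y\rangle\qquad(x,y\in\Xi)$$

is positive semidefinite, and its rank is at most $(J+1)(d-2)$.

For $\theta\in[1/3,2/3]$ put $g_y=-\ell_*^2\theta$ for probes, and

$$g_x=\ell_j^2\bigl(-1+2\cdot\mathbf 1_{\nu=(L,0)}+\epsilon^2\rho_x+\epsilon\theta\langle h,u_x\rangle\bigr)$$

for $x$ in the cell $\nu$ of level $j$. Here $\rho_{b_c}=c|W_c|$, and $\rho_x=0$ for all other elements. We also allow a perturbation of at most $1/\Lambda$ in each entry of $g$.

Given $Z$, minimize $\frac12\alpha^{\mathrm T}G\alpha-g^{\mathrm T}\alpha$ over all $\alpha\ge0$ supported in $Z$. Since $(\kappa_{jl})$ is positive definite, $\alpha^{\mathrm T}G\alpha=0$ forces $\sum_{j(x)=j}\alpha_xa_x=0$ at every site. For $\alpha\ge0$ this gives $\alpha=0$. Hence a minimizer exists.

*Step 3: the Kuhn–Tucker conditions.* Let $\alpha_\nu$ be the part of a minimizer in the cell $\nu=(j,i)$, let $m_\nu$ be the sum of its entries, and put $\varphi_\nu=\Lambda\ell_j^2U\alpha_\nu$. Let $m_0$ be the sum of all entries on level $0$, and put $\tau=m_0-\theta$.

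For $j<L$, let $o_\nu$ be the sum of $|W_c|\alpha_{b_c}$ over all cells of level $j+1$ and all $c\equiv i\pmod q$. On level $L$, put $o_\nu=\mathbf 1_{\nu=(L,0)}$. With $\Theta=1+\|\alpha\|_1+\sum_\nu\|\varphi_\nu\|$ we have

$$\ell_j^{-2}(G\alpha-g)_x=m_\nu+1-2o_\nu-\epsilon^2\rho_x+\langle\varphi_\nu+\epsilon\tau h,u_x\rangle+O(\epsilon^3\Theta)\tag{4}$$

for $x\in\nu$, and

$$\ell_*^{-2}(G\alpha-g)_y=\alpha_y-\tau+O(\epsilon\Theta)\tag{5}$$

for probes $y$.

The error in (4) has three sources. First, levels $j,l\ge1$ with $|j-l|>1$ use a common coordinate only if $|j-l|\ge10$. Such terms carry a factor $\kappa_{jl}$ or $\kappa_{jl}\ell_l/\ell_j$, which by (3) is at most $\epsilon^{(j-l)^2/3-3|j-l|}\le\epsilon^3$. Second, the remaining contributions of the part of $a_x'$ with the factor $\epsilon^2$ are $O(\epsilon^4\Theta)$. Third, the part of $a_x'$ containing $h$ and the perturbation of $g$ contribute at most $\Theta/\Lambda$ times a constant depending on $\epsilon$. The error in (5) comes from the other probes and from the perturbation.

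The expressions (4) and (5) are nonnegative on $Z$ and vanish on the support of $\alpha$. Multiply (4) by $\alpha_x$, sum over the cell, and use $\langle\varphi_\nu,U\alpha_\nu\rangle\ge0$. This gives

$$m_\nu=0\quad\text{or}\quad m_\nu+1-2o_\nu\le O(\epsilon\Theta).\tag{6}$$

Going down the levels, we find $m_\nu=O(1+\epsilon\Theta)$. By (5), the same bound holds for the probes. It also holds for $\varphi_\nu$, because this vector lies in the span of the $u_x$ with $\alpha_x>0$, and (4) bounds its inner products with them. Therefore $\Theta=O(1+\epsilon\Theta)$, and so $\Theta=O(1)$.

*Step 4: the sign.* Let $\alpha,\alpha'$ be minimizers for the same $Z$ and two admissible vectors $g,g'$. Adding their variational inequalities gives

$$(\alpha-\alpha')^{\mathrm T}G(\alpha-\alpha')\le(g-g')^{\mathrm T}(\alpha-\alpha')=O(1/\Lambda),$$

since $\ell_j^2U\alpha_\nu=\varphi_\nu/\Lambda$. The left side is at least $\lambda_{\min}\ell_0^2(m_0-m_0')^2/q$, where $\lambda_{\min}$ is the least eigenvalue of $(\kappa_{jl})$. For large $\Lambda$ we thus have $|m_0-m_0'|\le\gamma:=2^{-|\Xi|}/13$.

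Record one value of $m_0$ for each $Z$, using $\theta=1/2$. Then choose $\theta\in[1/3,2/3]$ at distance at least $2\gamma$ from all recorded values. Now $|\tau|\ge\gamma$ for every $Z$, and $\gamma$ does not depend on $\epsilon$.

Next choose the perturbation of $g$ generically. Then a system $(G\alpha-g)_I=0$ is solvable only if $G_{II}$ is nonsingular, and in that case $G_{II}^{-1}g_I$ has no zero entry. Consequently the minimizer is unique, its support $Y=Y(Z)$ has nonsingular $G_{YY}$, and $(G\alpha-g)_x\ne0$ for all $x\in\Xi\setminus Y$. Put $\sigma(Z)=\operatorname{sign}\tau$. The sets $Z$ and $Y(Z)$ have the same minimizer and hence the same sign.

*Step 5: the rules.* Rule (R5) follows from (5).

We show by downward induction that, on a level with no overfull cell above it, $o_\nu=1+O(\epsilon^2)$ for an open cell and $o_\nu=O(\epsilon^2)$ for the others. This holds on level $L$. For a cell that is not open, (6) then gives $m_\nu=0$, which is (R1).

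Let $\nu$ be open and not overfull. The vector $\alpha_\nu$ is bounded, and $U\alpha_\nu\to0$ as $\Lambda\to\infty$. By compactness and step 1,

$$\alpha_\nu=\sum_{W_c\subseteq Z}\xi_cw_c+O(\epsilon^3),\qquad\xi_c\ge0.$$

If the cell has no position, then $\alpha_\nu=O(\epsilon^3)$ and the induction continues. Otherwise let $c^*$ be its position. Averaging (4) over a window $W_c\subseteq Z$ gives

$$m_\nu+1-2o_\nu-\epsilon^2c+O(\epsilon^3)\ge0,\tag{7}$$

with equality if $W_c\subseteq Y$. Equality for some $c<c^*$ would contradict (7) for $c^*$. So $W_c\not\subseteq Y$ for these $c$, which forces $\xi_c=O(\epsilon^3)$ and $\alpha_\nu=m_\nu w_{c^*}+O(\epsilon^3)$.

By (7), $m_\nu\ge1-O(\epsilon^2)$. Thus $W_{c^*}\subseteq Y$, and equality in (7) gives $m_\nu=1+O(\epsilon^2)$. This completes the induction and proves (R2) and (R4).

Let $I=Y\cap\nu$ for a cell with a position. By (4), $\langle\varphi_\nu+\epsilon\tau h,u_x\rangle$ is $O(\epsilon^2)$ on $I$ and at least $-O(\epsilon^2)$ on $Z\cap\nu$. Hence $\varphi_\nu=-\epsilon\tau P_Ih+O(\epsilon^2)$. Divide by $\epsilon|\tau|\ge\epsilon\gamma$. There are only finitely many choices of $I$, $x$ and $\sigma$, so for small $\epsilon$ we get the exact relations

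$$-\sigma P_Ih\in\operatorname{cone}u(I),\qquad\sigma\langle h-P_Ih,u_x\rangle\ge0\quad(x\in Z\cap\nu).\tag{8}$$

In other words, $-\sigma P_Ih$ is the point of $\operatorname{cone}u(Z\cap\nu)$ nearest to $-\sigma h$.

In the situation of (R3), both $P_Ih$ and $-P_Ih$ lie in $\operatorname{cone}u(I)$. The sum of their nonnegative coefficient vectors is a null vector of $U$. It is therefore supported on the only window $W_c\subseteq I$. Hence $P_Ih=P_{W_c}h$, and so $P_I=P_{W_c}$.

If there were an $x\in I\setminus W_c$, some vector of $\mathcal W$ supported in $W_c\cup\{x\}$ would be nonzero at $x$. After subtracting a multiple of $w_c$, it is a multiple of some $w_{c'}$ with $b_{c'}=x$. Then $W_{c'}\subseteq I$, contrary to (R2). This proves (R3).

In the situation of (R6), the vectors $u_x$ with $x\in W_1$ sum to zero, and any $q-1$ of them are independent. When $I$ changes, the old and new sets together still omit an element of $W_1$, so their spans differ. The nearest point in (8) then changes, while the old one remains in the cone. Thus $\|h-P_Ih\|$ strictly decreases, and no set $I$ recurs.

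Among $2^q$ rounds, one must therefore leave $I$ unchanged. The inequalities (8) then hold for all $x\in W_1$. Their sum is zero, so $P_Ih=P_Eh$, and $I$ contains $q-1$ elements of $W_1$. Presenting the last one gives position $1$, a contradiction.

*Step 6: the points.* By the nondegeneracy in step 4, a sufficiently small change of $G$ preserves all supports $Y(Z)$ and all signs of $G\alpha-g$. We may thus perturb the $a_x$ to make them distinct and nonzero, keeping the signs $\sigma(Z)$ already defined.

For small $\omega>0$, identify $x$ with $(z_{j(x)},\omega a_x)\in\mathbb R^d$. Let $Z_0$ consist of the points $(z_j,0)$, $0\le j\le J$. The functions

$$k_x=K(\cdot,x)-\exp(-\omega^2\|a_x\|^2/2)\,K\bigl(\cdot,(z_{j(x)},0)\bigr)$$

vanish on $Z_0$ and satisfy

$$k_x(y)=(k_x,k_y)_K=:\omega^2G^\omega_{xy},\qquad G^\omega\to G\quad(\omega\to0).$$

Put $s_0=-\sum_{z\in Z_0}K(\cdot,z)$. Let $f$ be the kernel interpolant of the values $s_0(z)-\eta$ on $Z_0$ and $s_0(x)+\eta+\omega^2g_x$ on $\Xi$.

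If $\alpha$ is the minimizer for $G^\omega$ and $Z$, then $s=s_0+\sum_x\alpha_xk_x$ satisfies

$$s-f=\eta\ \text{ on }Z_0,\qquad(s-f)(x)=-\eta+\omega^2(G^\omega\alpha-g)_x\ \text{ on }\Xi.$$

Its kernel coefficients are negative on $Z_0$, positive on $Y(Z)$, and zero elsewhere. For small $\omega$, the characterization in section 2 shows that $s=s_{Z_0\cup Z}$, with active set $Z_0\cup Y(Z)$. The size bound follows from the rank bound in step 2. □

## 5. Slow training

We omit $Z_0$ from the notation and call $Y$ the *state*. When $x$ arrives, $Z=Y\cup\{x\}$ is the *working set*. By theorem 3, the next state is $Y(Z)$, whether or not there is a learning step. By (R2), positions for $Z$ are also positions for $Y(Z)$. A *tick* is an arrival that changes the sign of the state.

A *run* of level $j$ starts when the state has an open cell on level $j$ and no element on the levels $0,\dots,j$. It ends at the first working set for which that cell is not open. The rules have two consequences.

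- **Restarting.** Suppose that an open cell of level $j+1$, without being overfull, acquires a position or raises it by less than $q$. The newly opened cell was empty by (R1), so (R1) empties all levels up to $j$. A run of level $j$ starts, and it lasts as long as the upper cell keeps this position.
- **Cleaning.** Suppose that a cell keeps a position during an interval with $3q$ ticks in which none of its elements other than $b_0$ arrives. Then at the end the state meets the cell in just a window. Indeed, this intersection cannot grow by (R2), and by (R3) it shrinks at every tick until it is a window.

A level has *type* $(T,H,p)$ if every run of it is *good* with probability at least $1-p$, whatever its starting state and whatever levels lie above. Good means that each interval of length $H$ contained in the first $T$ time units of the run contains a tick.

Below, $S$ exceeds a sufficiently large absolute constant, and the constants in $O(\cdot)$ are absolute. A probability is *negligible* if it is $O(S^{-a})$ for every fixed $a$. For a Poisson stream of rate $\lambda$ on $[0,T]$, the probabilities that some interval of length $H$ has no arrival, or at least $k$ arrivals, are at most

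$$(2T/H+1)\exp(-\lambda H/2)\qquad\text{and}\qquad(T/H+1)(2\lambda H)^k/k!,\tag{9}$$

respectively.

**Lemma 1.** Put $R=\sqrt S$ and $D=\lceil R^3\rceil$. Above level $0$, place blocks $l=1,\dots,190$ in ascending order, each consisting of $D$ timer levels. Give all start elements the rate $R^{-4}$, and give the elements $b_1$ of block $l$ the rate $R^{-12-l}$. Then the highest of these levels has type $(S^{100},S^8,S^{-200})$.

**Proof.** Let a run start at time $0$, and put $H_l=R^{10+l}$. Outside an event of negligible probability, the following statements hold on $[0,R^{200}]$.

1. Every start element arrives in every interval of length $R^5$.
2. Every interval of length $R^{11}$ has fewer than $R^2/2$ arrivals of timer elements $b_1$.
3. Every interval of length $H_{l+1}$ has fewer than $D/2$ such arrivals in block $l$.
4. Divide time into consecutive intervals of length $H_l/2$. If at least $D/2$ cells of block $l$ have position $0$ when one of these intervals begins, then the element $b_1$ of one of these cells arrives during it.

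The first three statements follow from (9). The fourth fails with conditional probability at most $\exp(-R/4)$ for each interval.

Call a time *$l$-clear* if the state has no element on the levels below block $l$, and regard time $0$ as $191$-clear. We claim that $[t-H_l,t]$ contains an $l$-clear time for every $t\le R^{200}$ in the run. This is trivial if $t\le H_l$, which covers $l=191$.

Proceed downward in $l$, and let $t>H_l$. Take an interval from statement 4 inside $[t-H_l,t]$. If some level in a block $\ge l$ has no position at its beginning, then that time is $l$-clear by (R1). Otherwise the claim for $l+1$ and statement 3 show that at least $D/2$ cells of block $l$ have position $0$. By statement 4, some position in a block $\ge l$ rises during the interval, and restarting gives an $l$-clear time.

At a $1$-clear time the sign is $-1$ by (R4). The next $R^{11}$ time units include an interval of length $R^9$ without arrivals of timer elements $b_1$. Since $(190D+1)R^5\le R^9$, all levels of the run have a position at the end of that interval, and the sign is $+1$. So every interval of length $3R^{11}\le S^8$ contains a tick. □

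**Lemma 2.** Let level $j$ have type $(S^{100},S^8,S^{-200})$. Let level $j+1$ be a guard whose start elements have rate $S^{-1}$ and whose other elements have rate $S^{-9}$. Then level $j+1$ has type $(S^{100},S^{19/2},S^{-390})$.

**Proof.** Consider the first $S^{100}$ time units of a run of the guard, and put $H=S^{17/2}$. By (9), the following statements hold in its cell except with probability $O(S^{-400})$. The start element arrives in every interval of length $S^2$. Every element of $W_1$ arrives in every interval of length $S^{37/4}$. No interval of length $H$ has $q$ arrivals from $W_1$.

Unless its run ends earlier, the cell then takes position $0$ by time $S^2$. This starts a first run of level $j$. If the cell reaches position $1$, a second run starts.

An interval without ticks spends at most $S^2$ time units before position $0$, and by (R6) at most $2^{q+1}S^{37/4}$ in position $0$. It spends at most $S^8$ in position $1$ if the second run is good. The sum is less than $S^{19/2}$. So the guard's run is good unless the second run exists and is bad.

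Suppose that the first run is good and that position $1$ is reached at time $t$. Necessarily $t>H$. The interval $(t-H,t]$ has a subinterval of length $H/q\ge S^2+3qS^8$ without arrivals from $W_1$. Cleaning leaves only $b_0$ in the cell. All $q$ elements of $W_1$ must arrive afterwards and by time $t$, which is impossible.

Hence both runs must be bad. By the strong Markov property, this has probability at most $S^{-400}$. □

**Lemma 3.** Let level $j$ have type $(S^{100},S^{19/2},S^{-390})$. Let level $j+1$ be a ladder of length $B=\lceil S^{38}\rceil$ whose start elements have rate $S^{-1}$ and whose other elements have rate $p=S^{-49}$. With probability at least $1-S^{-250}$, the following holds during the first $S^{125}$ time units of a run of the ladder.

(a) Every interval of length $S^{10}$ contains a tick.

(b) The cell is never overfull, its position rises by less than $q$ at a time, and no position is kept for $S^{100}$ time units.

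**Proof.** Put $T=S^{125}$, $H=S^{10}$ and $k=\lfloor B/q\rfloor$. We exclude five events on $[0,T]$.

1. The start element of the cell misses an interval of length $S^2$.
2. Its other elements arrive $q$ times in some interval of length $H$.
3. A run of level $j$ starting at an arrival is bad.
4. For $S^{100}$ time units the cell keeps a position $c<B$ and holds at most $2q+1$ elements.
5. There are integers $0=c_0<c_1<\dots<c_k\le B$ with $c_i-c_{i-1}<q$, and integers $1\le n_1\le\dots\le n_k\le\lceil T/H\rceil$, such that both $b_{c_i}$ and $b'_{c_i}$ arrive in $((n_i-2)H,n_iH]$ for $i=1,\dots,k$.

By (9), event 1 has negligible probability and event 2 has probability $O(S^{115-q})$. The expected number of arrivals is $T$, so event 3 has probability at most $TS^{-390}=S^{-265}$.

For event 4, note that adding both $b_{c+1}$ and $b'_{c+1}$ to the state would raise the position. By (R2), one of them violates the current tolerance. If this one arrives next, it becomes active, and $W_c$ is retained unless the position has already risen. An immediate arrival of the other then completes $W_{c+1}$. In a unit of time, exactly these two arrivals occur in this order with probability at least $p^2/6$. Since $p^2S^{100}=S^2$, event 4 has negligible probability.

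The elements in event 5 are distinct, so their arrivals are independent. Its probability is at most

$$q^k\binom{\lceil T/H\rceil+k}{k}(2Hp)^{2k}\le\bigl(O(THp^2/B)\bigr)^k=\bigl(O(1/S)\bigr)^k,$$

which is negligible as well.

Assume that none of the five events occurs. Suppose that there is a first time $t^*\le T$ in the run at which the working set has more than $2q+1$ elements in the cell, or the position rises by $q$ or more, reaches $B$, or has been kept for $S^{100}$ time units.

Before $t^*$, each position gives a good run of level $j$ lasting at most $S^{100}$. Every interval of length $H$ in $[0,t^*]$ has a subinterval of length

$$H/q\ge S^2+3qS^{19/2}$$

in which no element of the cell other than $b_0$ arrives. This subinterval contains $3q$ ticks at a constant position, and cleaning applies.

Thus for each $0<t\le t^*$ there is a time $t'\in[t-H,t)$ at which the cell holds just a window $W_{c'}$, or else $t'=0$ and the cell is empty. Put $c'=0$ in the second case. Apart from $b_0$, fewer than $q$ elements of the cell arrive in $(t',t]$. So the working set at time $t$ has at most $2q+1$ elements in the cell.

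If the position at time $t$ is $c>c'$, then $b_c$ and all $b_i'$ with $\max(c',c-q)<i\le c$ have arrived in $(t',t]$. This implies $c-c'<q$. It also shows that each rise to a position $c$ comes within time $H$ after arrivals of both $b_c$ and $b_c'$. Reaching $B$ would therefore give event 5, and keeping a position for too long would give event 4.

So $t^*$ does not exist. This proves (b), and the subinterval argument now proves (a). □

**Proof of theorem 1.** Put $R=C_1/\delta$ with a large absolute constant $C_1$. Define

$$S_1=R^2,\qquad S_{i+1}=S_i^{5/4},\qquad T_i=S_{i+1}^{100}.$$

For $C>C_1$ we have $n>T_0$. Let $m\ge1$ be minimal with $T_m\ge n$. Then $m=O(\log\log n)$ and $S_m^{100}<n$.

Start the tower with the levels of lemma 1 for $S=S_1$, and call the highest of them $j_0$. For $i=1,\dots,m$ add *stage* $i$, consisting of a guard and above it a ladder $j_i$, with the parameters of lemmas 2 and 3 for $S=S_i$. By induction, level $j_i$ has type $(T_i,S_{i+1}^8,T_i^{-2})$.

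The total rate of all cells is $O(1/R)\le\delta/4$. Take $N=\lceil4S_1^8/\delta\rceil$ probes of equal rate and total rate $1-\delta/4$, and put the remaining mass on $Z_0$. Theorem 3 provides $f$ and $X=Z_0\cup\Xi$. Since $L=O(\delta^{-3}+\log\log n)$ and $N=O(\delta^{-17})$, it also gives the bound on the active sets.

Put $D_0=R^9$ and $D_i=S_i^5$ for $i\ge1$, so that $3D_{i-1}\le D_i$. Fix $t\in[3D_m,n]$. With probability $1-O(1/R)$, the following statements all hold.

- For $0\le i\le m$, every run of level $j_i$ starting at time $0$ or at an arrival in $[t-T_i,t]$ is good, and for $i\ge1$ it satisfies (b) of lemma 3. The exceptional probability is at most $\sum_i(T_i+1)T_i^{-2}$.
- For $1\le i\le m$, only start elements arrive in stage $i$ during $(t-3D_i,t]$, and each of them arrives in each third of this interval. The exceptional probability is $O(\sum_iS_i^{-4})$.
- Only start elements arrive on the levels $0,\dots,j_0$ during $(t-D_0,t]$, and each of them arrives in every subinterval of length $R^5$. The exceptional probability is $O(1/R)$.

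We claim that for every $i$, some run of level $j_i$ starts in $[t-T_i,t-3D_i]$ and is still in progress at time $t$. For $i=m$, take the run starting at time $0$.

Suppose that the claim holds for some $i\ge1$. The ladder has a position by time $t-2D_i$ and keeps it until $t$. By (b), it took this position after $t-T_{i-1}$, and this started a run of the guard. The guard has a position by time $t-D_i$ and keeps it until $t$. Taking that position started the required run of level $j_{i-1}$.

The claim for $i=0$ and the third statement show that every level has a position at time $t$. By (R4) and (R5), every probe outside the state would cause a learning step.

Moreover, the last $S_1^8$ time units contain a tick or the start of the run of level $j_0$. In either case they contain a state of sign $-1$, which has no probes. Hence every probe in the present state arrived during this period. The expected number of arrivals in the period is $S_1^8$, so

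$$\mathbb E\,v(Y_t)\ge1-\delta/4-O(1/R)-S_1^8/N\ge1-3\delta/4.$$

Since $D_m\le n^{1/20}$, inequality (2) gives

$$\mathbb EM_n\ge(1-3\delta/4)(n-3n^{1/20})-\sqrt n\ge(1-\delta)n.\qquad\square$$

## 6. Upper bound

We return to arbitrary kernels and data. The first lemma uses the random sampling argument of Clarkson and Shor [1]. Here the sampling probability depends on the age of a point, and this is what keeps the final bound doubly exponential.

**Lemma 4.** Let $Q$ be a finite set, let $w>0$ and $1\le\beta_0\le\dots\le\beta_{k-1}$, and let $t\ge5\beta_{k-1}/w$. Consider all sets $I=\{y_1,\dots,y_m\}$ with $1\le m\le k$ and $v(Q\cup I)\le w$ such that $y_l$ arrives in $[t-5\beta_{k-l}/w,\,t]$ for each $l$. The expected number of distinct functions $s_{Q\cup I}$ is at most $\prod_{i<k}(15\beta_i)$.

**Proof.** Mark the arrivals independently. Use probability $1/(5\beta_i)$, where $i$ is the least index for which the arrival lies in $[t-5\beta_i/w,t]$, and leave all other arrivals unmarked. The marked points form a Poisson sample $Z$ of intensity at most $(k/w)\mu$.

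For each function $s$ to be counted, select the representing arrivals that come first in the lexicographic order of their times. All points of all representations of $s$ satisfy (1) for $s$. Thus the selection does not depend on arrivals in the set $V$ where $s$ violates the tolerance.

If the selected arrivals are marked and $Z$ misses $V$, then $s=s_{Q\cup Z}$. This happens for at most one $s$. By the multivariate Mecke formula [8], the expectation of a sum over tuples of arrivals is computed by adding each tuple to an independent copy of the process and integrating. The arrivals inside and outside $V$ are independent, and $\mu(V)\le w$. It follows that

$$1\ge\exp(-k)\prod_{i<k}(5\beta_i)^{-1}\cdot\mathbb E\,\#\{s\}.\qquad\square$$

**Lemma 5.** Let $0\le k\le r$, let the algorithm start from an active set $Y_0$ with $|Y_0|\le r$, and let $Q\subseteq Y_0$ have $r-k$ points. Let $\zeta$ be the first time at which $Q\not\subseteq Y_t$ or $|Y_t|>r$. If $1/\epsilon\ge4^{r+2}$ is an integer and $T>0$, then the set

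$$\{t<\min(T,\zeta):\ v(Y_t)>\epsilon^{-13^k}/T\}\tag{10}$$

has expected length at most $\epsilon T$.

**Proof.** Put $\beta=\epsilon^{-13^k}$. Before $\zeta$, the equality $Y_t=Q$ can hold only until the first learning step. Such times contribute at most $T/\beta$ to the expected length of (10). This settles the case $k=0$.

Let $k\ge1$, assume the lemma for all smaller values, and put $\beta_i=\epsilon^{-2\cdot13^i}$ for $i<k$. The times with $Y_t=Q$ contribute at most $\epsilon T/4$, and so do the times $t\le\epsilon T/4$.

*Old points.* Consider a stay of a point $y\notin Q$ in the active set, beginning at a time $t_0<\min(T,\zeta)$. For initial points put $t_0=0$. Let $Q\cup\{y\}\subseteq Q'\subseteq Y_{t_0}$ and $i=r-|Q'|$, and let $\zeta'$ be the analogue of $\zeta$ for $Q'$ after $t_0$. Call a time $t\in(t_0,\min(T,\zeta'))$ *exceptional* if $(t-t_0)v(Y_t)>2\beta_i$.

Apply the induction hypothesis with $\epsilon^2$ on each interval $[t_0+2^a,t_0+2^{a+1})$, $a\in\mathbb Z$. Given the past at $t_0$, the expected length of these exceptional times is at most

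$$\epsilon^2\sum_a2^a\,\mathbb P\bigl(t_0+2^a<\min(T,\zeta')\bigr)\le2\epsilon^2\,\mathbb E\bigl(\min(T,\zeta')-t_0\bigr).$$

There are at most $2^r$ sets $Q'$ for each stay, and the stays have total length at most $rT$ before $\min(T,\zeta)$. So all exceptional times together contribute at most $2^{r+1}r\epsilon^2T\le\epsilon T/4$.

*Young points.* Let $t$ be one of the remaining times in (10). Call it a *$w$-time*, where $w>\beta/T$ is the power of two with $w/2<v(Y_t)\le w$. List $Y_t\setminus Q$ as $y_1,\dots,y_m$, oldest first.

Taking $Q'=Q\cup\{y_1,\dots,y_l\}$ shows that the current stay of $y_l$ has lasted at most $4\beta_{k-l}/w$. This is less than $\epsilon T/4<t$, so each of these stays began with an arrival. Therefore $s_{Y_t}$ is among the functions counted by lemma 4 at the first multiple of $1/w$ not less than $t$.

Fix $w$ and put $H=5\beta_{k-1}/w$. For $i\ge0$, let $\mathcal N_i$ be the set of norms of the functions counted by lemma 4 at the multiples of $1/w$ in $[(i+1)H,(i+2)H]$. This random set depends only on the arrivals in $[iH,(i+2)H]$. Its mean counting measure $\pi$ does not depend on $i$ and has total mass at most

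$$D:=6\beta_{k-1}\prod_{l<k}(15\beta_l).$$

By monotonicity of the norm, $\Phi(t):=\pi\bigl((\|s_{Y_t}\|_K,\infty)\bigr)$ is nonincreasing, with values in $[0,D]$.

Let $F_i$ be the event that $[(i+1)H,(i+2)H)$ contains a $w$-time. Condition on the past at time $iH$. Let $p_i$ be the conditional probability of $F_i$, and let $\lambda$ be the norm at time $iH$. On $F_i$, the norm passes through some $\lambda'\in\mathcal N_i$ with $\lambda'>\lambda$, and $\Phi$ drops by at least $\pi((\lambda,\lambda'])$.

For each $x>0$, the set of all $\lambda'>\lambda$ with $\pi((\lambda,\lambda'])\le x$ has $\pi$-measure at most $x$. Since $\mathcal N_i$ is independent of the past, it meets this set with probability at most $x$. The drop thus exceeds $x$ with conditional probability at least $p_i-x$. Integrating over $x$ gives

$$\mathbb E\bigl(\Phi(iH)-\Phi((i+2)H)\bigr)\ge\tfrac12\,\mathbb Ep_i^2\ge\tfrac12\,\mathbb P(F_i)^2.$$

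Hence $\sum_i\mathbb P(F_i)^2\le4D$. At most $T/H$ of these events are possible. By the Cauchy–Schwarz inequality, the $w$-times have expected length at most $H+2\sqrt{DHT}$.

As $w$ runs through the powers of two, $H$ runs through a geometric sequence below $H_0:=5\beta_{k-1}T/\beta\le T$. The sum over all $w$ is therefore at most $9\sqrt{DH_0T}$. Finally,

$$DH_0/T=30\cdot15^k\,\beta^{-1}\beta_{k-1}^2\prod_{l<k}\beta_l\le30\cdot15^r\epsilon^7\le(\epsilon/36)^2,$$

because $13^k-4\cdot13^{k-1}-2\sum_{l<k}13^l\ge7$. The remaining times thus contribute at most $\epsilon T/4$. □

**Proof of theorem 2.** Put $b=13^r$ and $1/\epsilon=\lfloor n^{1/(b+1)}\rfloor$, and note that $b+1\le14^r$. If $1/\epsilon<4^{r+2}$, the asserted bound exceeds $n$. Otherwise apply lemma 5 with $k=r$, $Q=\emptyset$ and $T=n$. Together with (2) it gives

$$\mathbb EM_n\le2(\epsilon n+\epsilon^{-b})\le6\,n^{1-1/(b+1)}\le4^{r+2}\,n^{1-14^{-r}}.\qquad\square$$
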